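\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Bi-Vote: Clarke Stationarity in Bilevel Optimization
from Polynomially Many Response Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A leader who can only query a constrained follower faces a nonsmooth
hyperobjective. Existing finite-time methods certify smoothed or Goldstein
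stationarity, and black-box lower bounds suggest that Clarke stationarity is
out of reach. We show that it can be reached for every strongly convex
quadratic follower with a polyhedral feasible set, and more generally for
strongly monotone affine variational inequalities. With $n$ leader variables,
$m$ follower variables and $p$ constraints,
$\mathrm{poly}(n,m,p)\log(L/\epsilon)$ exact response queries yield, with
probability one, a point whose Clarke Frank--Wolfe gap is at most $\epsilon$.
Here $L$ bounds the usual Lipschitz constants. The follower's data are unknown
real numbers. No constraint qualification is assumed, and the bound involves
neither bit lengths nor the sizes of the critical regions. The factor
$\log(1/\epsilon)$ is necessary. If the leader observes only hyperobjective
values, no finite bound exists for the same class, and even approaching a
stationary point takes exponentially many queries. Local minimizers require
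exponentially many queries under either oracle. Our bounds count queries; the
computation between queries is not polynomial.
\end{abstract}

\section{Introduction}

In load curtailment \cite{JDB} and toll design \cite{FP}, an operator
announces a signal and observes how constrained agents react. The operator
knows its own cost but not the agents' costs or limits. Each query is an
experiment on the agents, so the number of queries is the basic resource. A
standard model for the agents is a strongly convex quadratic program, whose
response is piecewise affine.

Two obstacles arise. The response can have exponentially many pieces, and some
constraints act only on regions that the leader will never find. Moreover, the
pieces can be arbitrarily small, so no fixed sampling radius resolves them.
For general Lipschitz functions, an approximately Clarke stationary point
cannot be found with any finite number of queries \cite{Zhang}, and coming
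close to one takes exponentially many \cite{KS22}.

One line of work therefore relaxes the target. Randomized smoothing reaches
$(\delta,\epsilon)$-Goldstein stationarity with
$O(n\delta^{-1}\epsilon^{-3})$ function values \cite{KS24}. Fischer and
Paccagnan \cite{FP} and Jiang and Bolognani \cite{BiZOL} smooth only the
response and keep the known upper-level derivatives. The Bi-ZOL method of
\cite{BiZOL} drives a smoothed Frank--Wolfe gap below $\epsilon$ with
$O(n^{3/2}\epsilon^{-5})$ queries. For piecewise affine responses, this gap
bounds the Clarke gap if the output happens to be $\delta$-regular, meaning
that every piece within distance $\delta$ is active at the output itself. The
method does not enforce this condition, and \cite{BiZOL} makes no general
finite-time claim about Clarke stationarity.

A second line keeps an unsmoothed target
\cite{BIGHype,Nonunique,HLZZ}, but uses the lower-level model or its
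derivatives. Two questions thus remain. Can a bounded number of responses
certify Clarke stationarity? And does seeing the response, rather than only
the resulting cost, change what is achievable?

We answer both for followers with quadratic costs and polyhedral constraints.
There are three contributions.
\begin{itemize}
\item We show that the affine pieces of the response are rigid. A piece seen
anywhere that predicts the response at $z$ is active at $z$, and this
statement has a quantitative form that holds across all scales. It gives a
Clarke certificate that $n+2$ queries can check, in place of
$\delta$-regularity.
\item We give an algorithm, Bi-Vote, that finds such a certificate with
$\mathrm{poly}(n,m,p)\log(L/\epsilon)$ queries (Theorem~\ref{thm:main}). To
our knowledge, this is the first polynomial query bound for Clarke
stationarity with an unknown constrained follower. It allows arbitrary real
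data and arbitrary degeneracy.
\item We prove that responses cannot be replaced by hyperobjective values,
that the dependence on $\epsilon$ is optimal, and that Clarke stationarity
cannot be strengthened to local minimality (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients have precedents. Majority voting over hypotheses is the
halving method \cite{Lit}. Komargodski, Naor and Yogev \cite{KNY} used it to
solve total search problems with few queries when the black box has a short
binary description. Our followers have no such description, and the main work
is to replace it. Learning faces from affine hulls of observed optimizers
appears in \cite{JRRW}, and counting real hypotheses by sign vectors in
\cite{GJ}. Inequality \eqref{eq:zar} is a form of Zarantonello's inequality
\cite{Zar}. Our rounding lemma borrows slicing at critical values from roadmap
algorithms \cite{Canny} and well-conditioned projections from Lipschitz
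geometry \cite{Val}.

Section~\ref{sec:problem} states the model, and Section~\ref{sec:geometry}
develops its geometry. Section~\ref{sec:method} gives the algorithm and its
complexity, and Section~\ref{sec:lower} the lower bounds.
Section~\ref{sec:concl} concludes. Longer proofs are in the appendices.

\subsection{Notation and Preliminaries}
Norms are Euclidean or spectral unless marked otherwise. We write $B_\rho(u)$
for a closed ball, $N_\Y$ for the normal cone of $\Y$, and $\vec K$ for the
direction space of an affine set $K$. We put $\dim\emptyset=-1$. The Clarke
subdifferential $\partial^cf(x)$ is the convex hull of the limits of gradients
of $f$ along sequences tending to $x$ \cite{Clarke}.

We use the following bound \cite[Thm.~6.2.1]{Mat}: $s$ real polynomials of
degree at most $m$ in $N\ge2$ variables realize at most
\begin{equation}\label{eq:signs}
(50\,ms)^N
\end{equation}
sign vectors in $\{-,0,+\}^s$.

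\section{Problem Formulation}\label{sec:problem}

We consider
\begin{equation}\tag{P}
\min_{x\in\X}\ \tilde\varphi(x):=\varphi(x,y(x)),
\end{equation}
where $x\in\R^n$, and $y(x)\in\Y\subseteq\R^m$ is defined by
\begin{equation}\label{eq:vi}
\nu(x):=Ax+d-Qy(x)\in N_\Y(y(x)).
\end{equation}
For symmetric $Q$, this says that
\[
y(x)=\arg\min_{\xi\in\Y}\ \tfrac12\xi^\top Q\xi-(Ax+d)^\top\xi .
\]
Nonsymmetric $Q$ covers equilibria of linear-quadratic games. The constants
enter our bound only logarithmically, so we use a single number $L\ge2$ for
all of them.

\begin{assumption}[Lower level]\label{ass:low}
The set $\Y=\{\xi:C\xi\le\beta\}$ is nonempty, with $C\in\R^{p\times m}$ and
$p\ge1$. Moreover,
\begin{equation}\label{eq:bounds}
\ip{Qv}{v}\ge\|v\|^2\ \ \forall v,\qquad \|Q\|\le L,\qquad \|A\|\le L .
\end{equation}
\end{assumption}

We call the responses arising in this way \emph{admissible}. They are unique
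and $L$-Lipschitz, because monotonicity of $N_\Y$ gives
$\|y(x)-y(x')\|^2\le\ip{A(x-x')}{y(x)-y(x')}$.

\begin{assumption}[Upper level]\label{ass:up}
The set $\X$ is nonempty, convex and compact, with diameter at most $L$. Both
$\varphi$ and $\nabla\varphi$ are $L$-Lipschitz.
\end{assumption}

\begin{remark}[Scope]
Any modulus of strong monotonicity can be scaled to one. One query confines
all responses near $\X$ to a known ball, so a $C^2$ objective satisfies
Assumption~\ref{ass:up} after a smooth cutoff. The box-constrained tracking
problem of \cite{BiZOL} is a special case with $Q=I$.
\end{remark}

The leader knows $\varphi,\X,n,m,p$ and $L$. It does not know the
\[
N:=m(m+n+1)+p(m+1)
\]
entries of $(Q,A,d,C,\beta)$. A query at $x$ returns $y(x)$ exactly. As in
\cite{BiZOL}, queries may lie within a fixed distance $\bar\delta>0$ of $\X$.

\begin{definition}[Clarke Frank--Wolfe gap, as in \cite{BiZOL}]
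For $x\in\X$, let
\[
\mathcal G^c(x):=\min_{g\in\partial^c\tilde\varphi(x)}\ \max_{w\in\X}\ip{g}{x-w}.
\]
The point $x$ is \emph{$\epsilon$-stationary} if $\mathcal G^c(x)\le\epsilon$.
\end{definition}

This notion contains no smoothing radius. Throughout, $0<\epsilon\le1$.

\section{Geometry of Polyhedral Responses}\label{sec:geometry}

\subsection{Rigidity of Affine Pieces}

An affine map $\ell$ is a \emph{piece} of $y$ if $y=\ell$ on a nonempty open
set. Write $\varphi_\ell(x):=\varphi(x,\ell(x))$. If $\ell$ is $L$-Lipschitz,
then $\nabla\varphi_\ell$ is bounded by $2L^2$ and is $2L^3$-Lipschitz.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $\ell$ be a piece of an admissible $y$, and let $y(c)=\ell(c)$. For any
point $a$, put $e=\|y(a)-\ell(a)\|$. Then
\[
\|y(u)-\ell(u)\|\le e+2L\sqrt{e\,\|u-a\|}\qquad\forall u\in[a,c].
\]
\end{proposition}

\begin{proof}
Let $J$ be the Jacobian of $\ell$, and let $y=\ell$ on an open set $O$. Each
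affine function $C_i\ell(x)-\beta_i$ is nonpositive on $O$, so it is either
identically zero or negative throughout $O$. Hence the active set $I$ is
constant on $O$, and $C_IJ=0$. Since $\nu(x)$ lies in the range of
$C_I^\top$, we have $J^\top\nu(x)=0$ on $O$. Differentiation gives
$J^\top(A-QJ)=0$.

Put $v=a-c$ and $r=y(a)-\ell(a)$. Then
\begin{align*}
\Delta y&:=y(a)-y(c)=Jv+r,\\
\Delta\nu&:=\nu(a)-\nu(c)=(A-QJ)v-Qr,
\end{align*}
and therefore
\[
\ip{\Delta\nu}{\Delta y}\le\ip{(A-QJ)v}{r}-\ip{Qr}{Jv}\le4L^2e\|v\|.
\]

Write $u=(1-t)a+tc$ and $\hat y=(1-t)y(a)+ty(c)$. Monotonicity gives
$\ip{\nu(u)-\nu(x)}{y(u)-y(x)}\ge0$ for $x=a$ and $x=c$. Add these with
weights $1-t$ and $t$, and use
$\nu(u)-(1-t)\nu(a)-t\nu(c)=-Q(y(u)-\hat y)$. With \eqref{eq:bounds}, this
yields
\begin{equation}\label{eq:zar}
\|y(u)-\hat y\|^2\le t(1-t)\ip{\Delta\nu}{\Delta y}\le4L^2e\|u-a\|.
\end{equation}
Finally, $\|\hat y-\ell(u)\|\le e$.
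\end{proof}

The bound does not depend on $\|a-c\|$. A piece seen far from $a$ remains
accurate along the segment, down to distances not much larger than its error
at $a$.

\begin{definition}[Certificate]
Affine maps $\ell_0,\dots,\ell_n$ form a \emph{certificate} at
$(z,v)\in\X\times\R^m$ if $\ell_j(z)=v$ for all $j$, and some
$g\in\conv\{\nabla\varphi_{\ell_j}(z)\}_j$ satisfies
$\max_{w\in\X}\ip{g}{z-w}\le\epsilon$.
\end{definition}

\begin{corollary}[Stationarity transfer]\label{cor:cert}
If pieces of an admissible $y$ form a certificate at $(z,y(z))$, then $z$ is
$\epsilon$-stationary.
\end{corollary}

\begin{proof}
Let $y=\ell_j$ on a nonempty open set $O$. Proposition~\ref{prop:rigid} with
$a=z$ and $e=0$ gives $y=\ell_j$ on the open sets $z+t(O-z)$, $0<t\le1$. Hence
$\nabla\varphi_{\ell_j}(z)\in\partial^c\tilde\varphi(z)$, and this set is
convex.
\end{proof}

\subsection{A Finite Test Set}\label{sec:test}

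Fix a nonempty list $\LL$ of $M$ affine $L$-Lipschitz maps, regarded as
candidate pieces. Put $\LL(u)=\{\ell(u):\ell\in\LL\}$. We construct a test set
whose size does not depend on the coefficients of these maps.

Let $W\subseteq\X$ be an $\epsilon/(8L^2)$-net of $\X$ with
$|W|\le(1+16L^3/\epsilon)^n$, and let $P=\conv W$. Set
$h=\epsilon/(4L^4\sqrt n)$. Let $\omega$ be the $h$-periodic function equal to
$s(h-s)$ on $[0,h]$, and define
\[
\pi(x)=L^3\sum_{j=1}^n\omega(x_j),\qquad f_\ell=\varphi_\ell+\pi .
\]
Then $\pi$ is $\epsilon/(4L)$-Lipschitz, and $f_\ell$ is concave on each cube
of the grid $h\mathbb Z^n$. Let $\HH$ consist of
\begin{itemize}
\item the hyperplanes bounding at most $|W|^n+2n$ halfspaces whose
intersection is $P$;
\item the grid hyperplanes $\{x_j=kh\}$, $k\in\mathbb Z$, that meet $P$;
\item the zero sets of the nonconstant coordinates of $\ell-\ell'$, for
$\ell,\ell'\in\LL$.
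\end{itemize}
A \emph{cell} is a nonempty intersection of $P$ with one closed side of each
hyperplane in $\HH$. On a cell, every $f_\ell$ is concave, and every
coordinate of every $\ell-\ell'$ is nonnegative throughout or nonpositive
throughout.

Cells can be arbitrarily thin. The next lemma rounds points inside them at a
cost that does not depend on their shape.

\begin{lemma}[Rounding]\label{lem:round}
Let $H=|\HH|+1$. There are a set $Z\subseteq P$ with $|Z|\le H^{n^2}$ and a
number $R\ge1$ with $\log R=O(n^3\log H)$ with the following property. For each
$x\in P$ there is a martingale $X_0=x,X_1,\dots,X_n$ with $X_n\in Z$. Each
step either stays put or moves to an endpoint of a segment that passes through
the current point and lies in a cell. Moreover,
\[
\sum_{k=1}^n\E\|X_k-X_{k-1}\|\le R\operatorname{dist}(x,Z).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

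Given a finite $T_0\subseteq P$, choose $\rho\in(0,\bar\delta]$ so that
$2L\rho$ is smaller than every nonzero $\|\ell(u)-\ell'(u)\|$ with $u\in T_0$
and $\ell,\ell'\in\LL$. Attach to each $u\in T_0$ a \emph{probe}
$u^+\in B_\rho(u)$. Let $T$ consist of $T_0$ and all probes.

\begin{definition}[Consistent table]
An admissible response $y'$ is \emph{generic} if, for every probe $u^+$ and
every $\ell\in\LL$, the equality $y'(u^+)=\ell(u^+)$ implies that $\ell$ is a
piece of $y'$. A \emph{consistent table} is a map $\bar y:T\to\R^m$ such that
$\bar y(u)\in\LL(u)$ for all $u\in T$, and such that on any four points of
$T$ it agrees with some generic admissible response.
\end{definition}

A consistent table need not come from a single follower, but it is
$L$-Lipschitz. For $u\in T_0$, fix a \emph{label} $\ell_u\in\LL$ with
$\ell_u(u^+)=\bar y(u^+)$. Then $\|\ell_u(u)-\bar y(u)\|\le2L\rho$, so the
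choice of $\rho$ forces
\begin{equation}\label{eq:label}
\ell_u(u)=\bar y(u).
\end{equation}
For $a,u,c\in T_0$ with $u\in[a,c]$, Proposition~\ref{prop:rigid} holds with
$\bar y$ and $\ell_c$ in place of $y$ and $\ell$. Indeed, apply it to a
generic response that agrees with $\bar y$ at $a,u,c,c^+$.

On $T_0$, put $f(u):=\varphi(u,\bar y(u))+\pi(u)$. This function is almost
concave within cells, with an error proportional to the distance to the
\emph{nearer} endpoint.

\begin{lemma}[Approximate concavity]\label{lem:seg}
Let $[a,b]$ be a nondegenerate segment in a cell. Let
$c=(1-\lambda)a+\lambda b$ with $0<\lambda\le1/2$, and let $0<\gamma\le1$.
There is a set $T(a,b,c)\subset[a,b]$ of size $(ML/\gamma)^{O(1)}$, containing
$a,b,c$, such that whenever $T_0\supseteq T(a,b,c)$, every consistent table
satisfies
\[
(1-\lambda)f(a)+\lambda f(b)\le f(c)+\gamma\|c-a\|.
\]
\end{lemma}

\begin{proof}
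See Appendix~\ref{app:seg}.
\end{proof}

We now fix $T_0$. Let $\gamma=\epsilon/(4RL)$. Choose
$0<\tau\le\epsilon/(4L^5)$ so that $2L^2\tau$ is smaller than every nonzero
$\|\ell(z)-\ell'(z)\|$ with $z\in Z$ and $\ell,\ell'\in\LL$. The set $T_0$
consists of
\begin{itemize}
\item the set $Z$;
\item the points $z+\tau(w-z)$, for $z\in Z$ and $w\in W$;
\item the set $T(a,b,c)$ for each of the fewer than $2^n$ splits
$c\to\{a,b\}$ in the martingale of each such point, where $a$ is the nearer
endpoint.
\end{itemize}
Since $\log H=O(\log(mM)+n^2\log(nL/\epsilon))$, we obtain
\begin{equation}\label{eq:size}
\log|T|=O\big(n^3\log(mM)+n^5\log(nL/\epsilon)\big).
\end{equation}

\subsection{Existence of Stationarity Certificates}

\begin{proposition}[Every table has a certificate]\label{prop:total}
For every consistent table on $T$, there are $z\in Z$ and
$u_0,\dots,u_n\in T_0$ whose labels $\ell_{u_0},\dots,\ell_{u_n}$ form a
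certificate at $(z,\bar y(z))$.
\end{proposition}

\begin{proof}
Let $z$ minimize $f$ over $Z$. Let $\mathcal A$ be the set of labels $\ell_u$,
$u\in T_0$, with $\ell_u(z)=\bar y(z)$. It is nonempty by \eqref{eq:label}.
Suppose that no $n+1$ of these labels form a certificate. By Carath\'eodory's
theorem and the minimax theorem, some $w\in\X$ satisfies
$\ip{\nabla\varphi_\ell(z)}{z-w}>\epsilon$ for all $\ell\in\mathcal A$.
Passing to the net gives $w\in W$ with
\[
\ip{\nabla\varphi_\ell(z)}{z-w}>3\epsilon/4\qquad\forall\ell\in\mathcal A .
\]

Let $x=z+\tau(w-z)$ and $\ell=\ell_x$. Since $\|x-z\|\le\tau L$, we have
$\|\ell(z)-\bar y(z)\|\le2L^2\tau$. The choice of $\tau$ gives
$\ell\in\mathcal A$. Hence
\begin{align*}
f(x)-f(z)&=f_\ell(x)-f_\ell(z)\\
&<-\tfrac34\tau\epsilon+L^5\tau^2+\tfrac14\tau\epsilon\le-\tfrac14\tau\epsilon .
\end{align*}

Now run the martingale of Lemma~\ref{lem:round} from $x$. A split
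$c\to\{a,b\}$ has expected length
$2\lambda(1-\lambda)\|b-a\|\ge\|c-a\|$. Lemma~\ref{lem:seg} therefore gives
\[
\E f(X_n)\le f(x)+\gamma R\|x-z\|\le f(x)+\tfrac14\tau\epsilon<f(z).
\]
Since $X_n\in Z$, this contradicts the choice of $z$.
\end{proof}

\section{Solution Methods}\label{sec:method}

\subsection{Learning Candidate Pieces}\label{sec:list}

The algorithm stores samples $(x^1,y^1),\dots,(x^k,y^k)$ of the response and
builds a list $\LL_k$ from them. For each guess $I_1,\dots,I_k\subseteq\{1,\dots,p\}$
of their active sets, define
\[
K_i=\operatorname{aff}\{y^j:i\in I_j\},\qquad K_I=\bigcap_{i\in I}K_i,
\]
with $K_\emptyset=\R^m$. Let $\Theta$ be the linear space of triples
$(Q',A',d')$ such that
\[
A'x^j+d'-Q'y^j\perp\vec K_{I_j}\qquad(j=1,\dots,k).
\]
If $\Theta$ contains triples satisfying \eqref{eq:bounds}, fix one of them.
For each $I\subseteq\{1,\dots,p\}$ with $K_I\ne\emptyset$, add to $\LL_k$ the
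map $\ell$ defined by
\begin{equation}\label{eq:cand}
\ell(x)\in K_I,\qquad A'x+d'-Q'\ell(x)\perp\vec K_I .
\end{equation}
This map is unique, affine and $L$-Lipschitz. Clearly
$|\LL_k|\le2^{p(k+1)}$.

\begin{lemma}[Few unexplained responses]\label{lem:phase}
The lists $\LL_k$ are nonempty. If each sample is unexplained when it is
stored, meaning $y^{k+1}\notin\LL_k(x^{k+1})$, then at most $N$ samples are
stored.
\end{lemma}

\begin{proof}
Follow the guess that consists of the true active sets. Then
$K_i\subseteq\{\xi:C_i\xi=\beta_i\}$, so $\vec K_{I_j}\subseteq\ker C_{I_j}$.
By \eqref{eq:vi}, the true triple lies in $\Theta$. Hence a triple is fixed
for this guess, and $I=\emptyset$ contributes a map.

As samples are added, each $K_i$ can only grow and $\Theta$ can only shrink.
The integer
\[
\sum_{i=1}^p(1+\dim K_i)+\operatorname{codim}\Theta
\]
lies between $0$ and $N$. Suppose that sample $k+1$, with active set $I$,
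leaves it unchanged. Then all $K_i$ and $\Theta$ are unchanged. Thus
$y^{k+1}\in K_I$, and the previously fixed triple satisfies
$A'x^{k+1}+d'-Q'y^{k+1}\perp\vec K_I$. By \eqref{eq:cand},
$y^{k+1}\in\LL_k(x^{k+1})$. So every unexplained sample increases the integer.
\end{proof}

Given $\LL$ and $T$, the \emph{pattern} of an admissible response $y'$ assigns
to $u\in T$ the value $y'(u)$ if $y'(u)\in\LL(u)$, and the symbol $*$
otherwise.

\begin{lemma}[Number of patterns]\label{lem:count}
The logarithm of the number of patterns is
$O\big(N(\log(M|T|)+m+p)\big)$.
\end{lemma}

\begin{proof}
Fix $u\in T$ and $v\in\LL(u)$. The equality $y'(u)=v$ holds exactly when
$Cv\le\beta$ and $\nu:=Au+d-Qv$ lies in the cone generated by the rows of $C$
active at $v$. By Carath\'eodory's theorem and Cramer's rule, this is
determined by the signs of $C_iv-\beta_i$ and of all square minors of
$[\,C^\top\ \nu\,]$. These are at most $p+2^{m+p+1}$ polynomials of degree at
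most $m$ in the $N$ parameters of $y'$. Apply \eqref{eq:signs} to these
polynomials for all pairs $(u,v)$.
\end{proof}

\subsection{Bi-Vote Algorithm}

The algorithm runs in phases, starting with no samples and $k=0$. Whenever a
query at $u$ returns $y(u)\notin\LL_k(u)$, it stores $(u,y(u))$, increases $k$
and begins a new phase at Step~1. After any other answer, it deletes from the
set $\V$ below all patterns that disagree with the answer.

\medskip
\noindent\textbf{Algorithm 1: one phase of Bi-Vote}
\begin{enumerate}
\item Build $\LL=\LL_k$ and the set $T_0$ of Section~\ref{sec:test}. Draw each
probe $u^+$ uniformly from $B_\rho(u)$. Let $\V$ be the set of patterns of
generic admissible responses.
\item If there is $u\in T$ at which no value in $\LL(u)$ is shared by more
than $3/4$ of $\V$, query $u$ and repeat this step.
\item Otherwise, let $\bar y(u)$ be that shared value for each $u\in T$. Find
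$z,u_0,\dots,u_n$ as in Proposition~\ref{prop:total}.
\item Query $z,u_0^+,\dots,u_n^+$. If all answers agree with $\bar y$, output
$z$. Otherwise return to Step~2.
\end{enumerate}

\subsection{Convergence Analysis and Oracle Complexity}

\begin{theorem}[Response-oracle complexity]\label{thm:main}
Under Assumptions~\ref{ass:low} and~\ref{ass:up}, with probability one,
Bi-Vote outputs $z\in\X$ with $\mathcal G^c(z)\le\epsilon$ after
\[
O\Big(n^4N^2\Big(pN+n^2\log\frac{nL}{\epsilon}\Big)\Big)
\]
response queries, where $N=m(m+n+1)+p(m+1)$. The implied constant is absolute.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:phase}, there are at most $N+1$ phases, and
$\log M=O(pN)$ in each. Fix a phase.

By \eqref{eq:vi}, the graph of the true response $y$ is a finite union of
polyhedra. The same is then true of $\{x:y(x)=\ell(x)\}$ for each
$\ell\in\LL$, so this set has measure zero unless $\ell$ is a piece. The
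probes are drawn after $\LL$ is fixed, so $y$ is generic almost surely. Its
pattern then belongs to $\V$ throughout the phase.

In Step~3, fewer than a quarter of the patterns disagree with $\bar y$ at any
given point. For any four points, some pattern therefore agrees with $\bar y$
at all four. Thus $\bar y$ is a consistent table, and
Proposition~\ref{prop:total} applies.

If Step~4 outputs $z$, then $y(u_j^+)=\ell_{u_j}(u_j^+)$ for all $j$. By
genericity, each $\ell_{u_j}$ is a piece of $y$. Also $y(z)=\bar y(z)$, so
Corollary~\ref{cor:cert} gives $\mathcal G^c(z)\le\epsilon$.

Every query in Step~2, and every pass through Step~4, either ends the phase,
ends the algorithm, or multiplies $|\V|$ by at most $3/4$. Since $\V$ stays
nonempty, the phase uses at most $(n+2)(1+\log_{4/3}|\V_0|)$ queries, where
$\V_0$ is the initial set. By \eqref{eq:size} and Lemma~\ref{lem:count},
\[
\log|\V_0|=O\big(Nn^3(pN+n^2\log(nL/\epsilon))\big).
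\]
Multiplying by the number of phases proves the bound.
\end{proof}

\begin{remark}[Computation]
Theorem~\ref{thm:main} assumes exact responses and counts only queries. The
sets $\LL$, $T$ and $\V$ are exponentially large, so Bi-Vote is not a
practical replacement for Bi-ZOL. A running time polynomial in the dimensions
and $\log(1/\epsilon)$ is unlikely even without a follower, since computing a
KKT point of a quadratic function on a box is CLS-complete \cite{FGHS}.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

A \emph{value oracle} returns only $\tilde\varphi(x)$. This is the information
used by vanilla zeroth-order smoothing. In the next theorem, algorithms may be
randomized, may query anywhere in $\R^n$, and have unlimited computing power.
They must output a point of $\X$ and succeed with probability at least $1/2$
on every instance satisfying Assumptions~\ref{ass:low} and~\ref{ass:up} with
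the stated parameters.

\begin{theorem}[Limits of the result]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] With a value oracle, no finite query budget suffices to find a
$1/2$-stationary point, even for $n=1$, $m=p=2$ and $L=5$.
\item[(b)] With a value oracle, coming within distance $1/8$ of a
$1/4$-stationary point takes $2^{\Omega(n)}$ queries, for $m=p=2n+2$ and
$\log L=O(n\log n)$.
\item[(c)] With a response oracle and $\epsilon\le1/30$, finding an
$\epsilon$-stationary point takes at least $\log_2(1/\epsilon)-7$ queries,
even for $n=1$, $m=3$, $p=4$ and $L=2$.
\item[(d)] With a response oracle, finding a local minimizer takes
$2^{\Omega(n)}$ queries, for $m=n$, $p=2n-1$ and $L=O(\sqrt n)$.
\end{enumerate}
Parts (a), (c) and (d) hold with $Q=I$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}. Part (b) adapts the hidden-channel construction
of \cite{KS22}.
\end{proof}

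Theorem~\ref{thm:main} solves the problems in (a) and (b) with polynomially
many responses. The advantage of the bilevel information structure, observed
as a gain in variance and empirical performance in \cite{FP,BiZOL}, can
therefore decide whether the problem is tractable at all. Part (d) also shows
that Theorem~\ref{thm:main} cannot be obtained by first identifying the
follower.

\section{Conclusions}\label{sec:concl}

For quadratic followers with unknown polyhedral constraints, approximate
Clarke stationarity has polynomial response-oracle complexity, with an optimal
logarithmic dependence on the accuracy. No regularity of the output point and
no conditioning of the constraints is needed. The reason is that a vector
response reveals the scale at which an affine piece stops being accurate,
while a scalar value can hide it. The optimal powers of $n,m,p$ remain open,
as does the case of feasible sets that move with the leader's decision.

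\appendices
\section{Proofs for the Geometry of Polyhedral Responses}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

A \emph{flat} is a nonempty intersection of hyperplanes of $\HH$, including
$\R^n$. There are at most $\Phi=H^n$ flats. The affine hull of any face of a
cell is a flat. By dropping hyperplanes, each flat lies in a flat of every
larger dimension.

\emph{Coordinates.} Put $\vartheta=1/(2n\Phi)$. Choose an orthonormal basis in
the order $e_n,\dots,e_1$ as follows. Let $V_j$ be the orthogonal complement
of $e_{j+1},\dots,e_n$. For a flat $E$ with $\dim E<j$, the projection of
$\vec E$ onto $V_j$ is a proper subspace of $V_j$. A uniform unit vector of
$V_j$ is within $\vartheta$ of such a subspace with probability at most
$\vartheta\sqrt j$. So we can choose $e_j\in V_j$ at distance at least
$\vartheta$ from all of them.

Use this basis in the rest of the proof, and write $v_{1:j}$ for the first $j$
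coordinates. If $v\in\vec E$ and $\dim E<j$, then
$\|v_{1:j-1}\|\ge\vartheta\|v_{1:j}\|$. With $\Gamma=\vartheta^{-n}$, it
follows that
\begin{equation}\label{eq:graph}
\|v\|\le\Gamma\|v_{1:k}\|\qquad(v\in\vec E,\ \dim E\le k).
\end{equation}

\emph{The set $Z$.} By \eqref{eq:graph}, each $(k-1)$-dimensional flat $E$ is
a graph over the first $k-1$ coordinates. Its $k$th coordinate is a
$\Gamma$-Lipschitz affine function $\psi_E(x_{1:k-1})$. Call these numbers the
\emph{critical values} over $x_{1:k-1}$. The function
\[
\varrho_k(x)=\min_{\dim E=k-1}|x_k-\psi_E(x_{1:k-1})|
\]
is $2\Gamma$-Lipschitz. Let
$Z=\{x\in P:\varrho_1(x)=\dots=\varrho_n(x)=0\}$. Each coordinate has at most
$\Phi$ possible values given the preceding ones, so $|Z|\le\Phi^n$.

\emph{Step $k$.} Let $x=X_{k-1}$. If $\varrho_k(x)=0$, set $X_k=x$. Otherwise
take a cell $\sigma\ni x$, and let
$\sigma'=\{u\in\sigma:u_{1:k-1}=x_{1:k-1}\}$. A $j$-dimensional face of
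$\sigma'$ lies in a face of $\sigma$ of dimension at most $j+k-1$. Hence the
$k$th coordinate of every vertex of $\sigma'$ is critical, and every edge of
$\sigma'$ lies in a flat of dimension at most $k$.

Since $x_k$ is not critical, it lies strictly between two consecutive critical
values $\alpha_-<\alpha_+$. Each vertex of the section
$\sigma'\cap\{u_k=x_k\}$ lies inside an edge of $\sigma'$ whose $k$th
coordinates cover $[\alpha_-,\alpha_+]$. Scale the direction of each such edge
to have $k$th coordinate one. By \eqref{eq:graph}, its norm is at most
$\Gamma$.

Write $x$ as a convex combination of the vertices of the section, and let $v$
be the same combination of the edge directions. Then $v_{1:k-1}=0$, $v_k=1$,
$\|v\|\le\Gamma$, and both points $x+(\alpha_\pm-x_k)v$ lie in $\sigma'$. Let
$X_k$ take these two values with mean $x$. Then $\varrho_k(X_k)=0$, and the
earlier coordinates are unchanged. Thus $X_n\in Z$.

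\emph{Cost.} The expected length of a step is at most twice the distance to
the nearer endpoint, hence at most $2\Gamma\varrho_k(x)$. For any $z\in Z$ we
have $\varrho_k(x)\le2\Gamma\|x-z\|$. Consequently,
\begin{align*}
\E\|X_k-X_{k-1}\|&\le4\Gamma^2\,\E\|X_{k-1}-z\|,\\
\E\|X_k-z\|&\le5\Gamma^2\,\E\|X_{k-1}-z\|.
\end{align*}
Summing over $k$ proves the lemma with $R=(5\Gamma^2)^n$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:seg}}\label{app:seg}

Let $a(r)=a+r(b-a)/\|b-a\|$. Put $t=\|c-a\|$ and $r_0=\|b-a\|/2\ge t$, and
choose
\[
\kappa=(5ML^2/\gamma)^2,\qquad q=\lceil5LM\kappa\rceil .
\]
Let $S$ consist of $t$, $r_0$, and those numbers $\kappa\|\ell(a)-\ell'(a)\|$,
with $\ell,\ell'\in\LL$, that lie in $[t,r_0]$. Define
\[
T(a,b,c)=\{a(jr/q):r\in S,\ j=0,\dots,2q\}.
\]
This set has at most $(M^2+2)(2q+1)$ points. Fix a consistent table.

\emph{Step 1: one scale.} For $r\in S$ and $\ell=\ell_{a(r)}$, we claim that
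\begin{equation}\label{eq:flat}
\|\ell(u)-\bar y(u)\|<r/\kappa\quad\text{for }u=a\text{ and }u=a(2r).
\end{equation}
Let $u_j=a(jr/q)$ and $D_j=\ell_{u_j}-\ell_{u_{j+1}}$ for $0\le j<q$. By
\eqref{eq:label} and Lipschitz continuity, $\|D_j(u_j)\|\le2Lr/q$. No
coordinate of $D_j$ changes sign on $[a,b]$. Also, $u_j$ is a convex
combination of $a$ and $a(2r)$ with weight at least $1/2$ on $a$. Therefore
$\|D_j(a)\|\le4Lr/q$.

The sequence $\ell_{u_j}(a)$, $0\le j\le q$, runs from $\bar y(a)$ to
$\ell(a)$ and takes at most $M$ distinct values. Erasing its loops gives
$\|\ell(a)-\bar y(a)\|\le4LMr/q<r/\kappa$. The argument at $a(2r)$ is
symmetric.

\emph{Step 2: changing scale.} Define the chord slope
\[
s(r)=\frac{f(a(r))-f(a)}{r},
\]
and define $s_\ell(r)$ in the same way from $f_\ell$. Since $f_\ell$ is
concave on $[a,b]$, the function $s_\ell$ is nonincreasing. Note also that
$|f(u)-f_\ell(u)|\le L\|\bar y(u)-\ell(u)\|$.

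Take $r\in S$ with $r>t$, and put
\[
\ell=\ell_{a(r)},\quad e=\|\ell(a)-\bar y(a)\|,\quad r'=\max\{t,\kappa e\}.
\]
By \eqref{eq:flat}, $r'<r$. Since $\bar y(a)\in\LL(a)$, we have $r'\in S$. As
$e\le r'/\kappa$, Proposition~\ref{prop:rigid} for tables gives
\[
\|\bar y(a(r'))-\ell(a(r'))\|\le r'/\kappa+2Lr'/\sqrt\kappa .
\]
Hence $s(r')\ge s_\ell(r')-2L/\kappa-2L^2/\sqrt\kappa$. Moreover,
$s_\ell(r')\ge s_\ell(r)\ge s(r)-L/\kappa$, because $f$ and $f_\ell$ agree at
$a(r)$. Using $L\ge2$, we obtain
\[
s(r')\ge s(r)-4L^2/\sqrt\kappa .
\]

Iterate $r\mapsto r'$ from $r_0$ until $t$ is reached. The values $r'$
decrease strictly, and each is determined by a member of $\LL$. There are thus
at most $M$ iterations, however large $r_0/t$ is. So
$s(t)\ge s(r_0)-4ML^2/\sqrt\kappa$.

\emph{Step 3: the midpoint.} For $\ell=\ell_{a(r_0)}$, concavity and
\eqref{eq:flat} give
\[
f(a(r_0))\ge\tfrac12\big(f_\ell(a)+f_\ell(b)\big)
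\ge\tfrac12\big(f(a)+f(b)\big)-Lr_0/\kappa .
\]
That is, $s(r_0)\ge s(2r_0)-L/\kappa$. Altogether,
$s(t)\ge s(2r_0)-\gamma$. Multiplying by $t=2\lambda r_0$ proves the lemma.
\hfill$\square$

\section{Proofs of the Lower Bounds}\label{app:lower}

Parts (a) and (c) share a counting argument. Suppose that $n=1$ and that $J$
instances have disjoint closed intervals, called windows, containing all their
acceptable outputs. Suppose also that the answer to a query outside the window
depends only on the query and on which side of the window it lies. Fix the
random bits of an algorithm with $q$ queries. Until it hits the window, it
follows a binary tree with fewer than $2^{q+1}$ query and output points. On a
uniformly chosen instance, its success probability is therefore at most
$2^{q+1}/J$.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
Let $\X=[-1,1]$ and $\Y=\R^2_+$, with
\begin{gather*}
y(x)=\big(\max\{0,x-\theta\},\max\{0,x-2\theta\}\big),\\
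\varphi(x,y)=-x+4y_1-2y_2 .
\end{gather*}
Then $\tilde\varphi(x)=-x$ for $x\le\theta$ and $\tilde\varphi(x)=x$ for
$x\ge2\theta$. In between, the slope is $3$. For $0<\theta\le1/4$, the only
$1/2$-stationary point is $\theta$. Take $\theta=4^{-j}$, $1\le j\le J$, with
windows $[\theta,2\theta]$, and let $J\to\infty$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
Let $\X=[-1,1]^n$, $v\in\{\pm1\}^n$ and $0<\theta\le1/4$. Writing
$r=\|x\|_\infty$, define
\[
F_1=\max\{r,\theta+r/2\},\qquad F_2=3r-4\ip vx/n .
\]
We first realize $\tilde\varphi=\min\{F_1,F_2\}$ in our model. Let
$\xi_1,\dots,\xi_{2n}$ list the numbers $\pm x_j$, and set
\begin{align*}
y_i&=\max\Big\{0,\ \xi_i-\sum_{j<i}y_j\Big\}\qquad(i\le2n),\\
y_{2n+1}&=\max\{0,\theta-r/2\},\\
y_{2n+2}&=\max\{0,F_1-F_2\}.
\end{align*}
Then $r=\sum_{i\le2n}y_i$, $F_1=r+y_{2n+1}$ and $\tilde\varphi=F_1-y_{2n+2}$.
The system has the form $y=\max\{0,Uy+A_0x+d_0\}$, where $U$ is strictly lower
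triangular with entries bounded by $2$. After multiplying $y_i$ by
$(4m)^{-i}$, we have $\|U\|\le1/2$. The system is then \eqref{eq:vi} with
$\Y=\R^m_+$, $Q=2(I-U)$ and $(A,d)=2(A_0,d_0)$. The objective $\varphi$ is
linear and independent of $(v,\theta)$, and $\log L=O(n\log n)$.

Each $g\in\partial^c\tilde\varphi(x)$ is a convex combination of subgradients
of the active $F_i$. If $F_1(x)\le F_2(x)$, then $x\ne0$ and $\ip gx\ge r/2$.
Hence $\|g\|_1\ge1/2$, and the gap is at least $1/2$. If $F_2(x)<F_1(x)$, then
$\ip gv\le F_2(v)=-1$. The feasible point $w=x+(1-r)v$ then shows that the gap
is at least $1-r$.

A $1/4$-stationary point thus has $r\ge3/4$ and $F_2<F_1=r$, so
$\ip vx>3n/8$. Every successful output therefore satisfies $\ip vx\ge n/4$.

The oracle returns $r$ unless $0<r<2\theta$ or $\ip vx>nr/2$. Run the
algorithm on the answers $\|x\|_\infty$, and draw $v$ uniformly. The
probability that one of its $q$ queries has $0<r<2\theta$ tends to zero with
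$\theta$. By Hoeffding's inequality, the true success probability is at most
$(q+1)e^{-n/32}+o(1)$ as $\theta\to0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}(c)}
Let $\eta=3\epsilon\le1/10$, $|\theta|\le1/2$ and
$u_\pm(s)=(s,\pm\eta s,\mp\eta)$. Let $\Y$ be the closed convex hull of the
skew rays $\{u_+(s):s\le\theta\}$ and $\{u_-(s):s\ge\theta\}$. It is a
polyhedron with four facets. Let $y(x)$ be the projection of $z=(x,1,x)$ onto
$\Y$. Take $\X=[-1,1]$ and $\varphi=-y_2$.

The projection of $z$ onto the line $u_+(\R)$ is $u_+(\sigma)$, where
$\sigma=(x+\eta)/(1+\eta^2)$. If $x\le\theta-3\eta$, then
$\sigma\le\theta-\eta$, and for all $s\ge\theta$,
\begin{align*}
&\ip{z-u_+(\sigma)}{u_-(s)-u_+(\sigma)}\\
&\qquad=2\eta\big[(1+\eta^2)\sigma-(1-\eta\sigma)s\big]\\
&\qquad\le2\eta\big[(1+\eta^2+\eta\theta)\sigma-\theta\big]<0 .
\end{align*}
Hence $y(x)=u_+(\sigma)$. Reflecting the first and third coordinates shows
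that $y(x)=u_-\big((x-\eta)/(1+\eta^2)\big)$ for $x\ge\theta+3\eta$. Neither
formula involves $\theta$.

The slope of $\tilde\varphi$ is $-\eta/(1+\eta^2)$ to the left of the window
$[\theta-3\eta,\theta+3\eta]$, and $\eta/(1+\eta^2)$ to its right. Outside the
window, the gap is therefore at least $\eta/(2+2\eta^2)>\epsilon$. Spacing the
values of $\theta$ by $7\eta$ gives $J\ge1/(21\epsilon)$ disjoint windows, so
$2^q\ge1/(84\epsilon)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}(d)}
Let $k=n-1\ge4$ and $v\in\{\pm1\}^k$. Define
\begin{gather*}
K=\{(\xi,t)\in\R^k\times\R:\|\xi\|_\infty\le t\},\\
\X=K\cap\{t\le1\},\qquad \Y=K\cap\{\ip v\xi\le kt/2\}.
\end{gather*}
Let $y(x)$ be the projection of $x$ onto $\Y$, and let $\varphi=5x_n-4y_n$.
Then $\tilde\varphi$ is positively homogeneous.

At a nonzero point of $\X\cap\Y$ we have $\tilde\varphi=x_n>0$, so moving
toward the origin decreases the objective. The origin is not a local minimizer
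either, because $y(v,1)=\frac{k+2}{k+4}(v,2)$ gives
$\tilde\varphi(v,1)\le-1$. Hence all local minimizers lie outside $\Y$.

For uniform $v$, a fixed point of $K$ lies outside $\Y$ with probability at
most $e^{-k/8}$, by Hoeffding's inequality. The response equals the projection
onto $K$ whenever that projection lies in $\Y$. Compare with the run in which
every answer is the projection onto $K$. A union bound over its $q$ queries
and its output shows that the success probability is at most
$(q+1)e^{-k/8}$. \hfill$\square$

\end{document}
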